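# When Can the Order of Turns Rig the Lottery? Scaling Laws for Scheduled Memetic Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that learn from one another's sampled messages can agree on a label by chance. In Quantized Simplex Gossip (QSG) with uniformly random pairing, a sampling bias $h$ is predicted to overcome this memetic drift only in populations of size of order $1/|h|$. Engineered multi-agent systems, however, often follow a script. We ask how weak a bias can decide the outcome when the order of speakers and listeners is chosen in advance, without seeing any message. We work with two labels, a fixed adaptation rate $0<\alpha<1$, a fixed finite bandwidth, and an initially undecided population of fixed size $N$. For $N\ge4$, we prove that the weakest bias that $T$ interactions can turn into a reliable decision is of order $(\log T)^{-(N-3)}$ as $T\to\infty$. For $N\le3$, this threshold stays bounded away from zero however long the agents talk. For $N\ge4$, we also construct one infinite schedule, divided into sessions, under which any preference shared by two designated agents almost surely prevails at the end of all but finitely many sessions. This holds however faint the preference is and however strongly the other agents oppose it, provided their biases are finite.

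## 1 Introduction

When a population of language models settles on an answer, it matters whether the answer was selected or merely drawn. Tanaka [1] introduced QSG to separate these possibilities. Each agent holds a probability distribution over labels, a speaker samples a message from its distribution, and a listener moves toward that message. Related dynamics appear in the utterance selection model of language change [2]. Under uniformly random pairing, a diffusion approximation in [1] gives the crossover parameter $\Gamma_h=mNh/\alpha$, where $m$ is the bandwidth. In that setting a small population cannot act on a weak bias, and letting it talk for longer does not help.

In an engineered system, a program often decides who speaks next. Recent studies report that the interaction network [3] and the speaking order [4] affect the outcomes of LLM populations. QSG lets us ask a precise version of this question. Suppose that the agents start undecided, and that a scheduler may choose the order of their turns but may not read or alter their messages. If the agents are unbiased, symmetry prevents the scheduler from favoring either label. If they are very slightly biased, how much can the scheduler make of it?

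The answer rests on a feature of the QSG channel: a bias acts only on a speaker that is uncertain. An agent that is sure of a label can store and repeat it faithfully, whereas two agents that disagree pass through uncertainty before they agree again. A schedule can therefore use most agents as memory and two agents as a slightly unfair coin. We show that each agent beyond the third multiplies the attainable amplification by a factor of order $\log T$, and that no schedule does better.

Amplification by population structure has been studied extensively for the Moran process [5–7], where strong amplification is obtained as the population grows. Switching networks have also been considered [8]. For time-homogeneous finite-state chains, the number of states bounds the steady-state sensitivity to a rate parameter [9]. In contrast, we obtain unbounded amplification at fixed population size and determine its rate.

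The closest precedents come from computation with limited memory. Cover [10] showed that a time-varying rule with finitely many states can test a hypothesis with vanishing error. In the coin problem, branching programs of width $w$ and length $n$ can detect a bias of order $(\log n)^{-(w-2)}$ and no smaller [11–13]. Our construction adapts the nested AND/OR amplification used there, and its innermost step resembles kinetic proofreading [14]. Those results do not determine the answer for QSG. The scheduler cannot choose the transitions, the beliefs are continuous, and even $N$ binary beliefs would give width $2^N$. Our impossibility proof instead uses coalescing and branching lineages [15, 16]. It inducts on width, as in [11, 12], and separates lineages by barriers that they rarely cross, an idea related to Sonin's separation theorem [17].

We make the following contributions, all for $0<\alpha<1$ and finite $m$:

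1. **Scheduled amplification.** For $N\ge4$, we construct schedules whose crossover parameter is $\Gamma=h(\log T)^{N-3}$ (Sec. 3.2).
2. **A matching limit for all schedules.** For $N\ge3$, we prove that every schedule moves the expected beliefs by $O(|\Gamma|)$. Four is therefore the least number of agents that can amplify arbitrarily weak biases (Sec. 3.3).
3. **Control by two agents.** For $N\ge4$, we give one infinite schedule that makes a preference shared by two designated agents almost surely decisive at the ends of its sessions (Sec. 3.4).

## 2 Modeling: Scheduled Quantized Simplex Gossip

**Beliefs and messages.** There are two labels and $N\ge2$ agents. Agent $i$ assigns probability $x_i\in[0,1]$ to label 1 and has a bias $h_i\in\mathbb R$. As in the weak-asymmetry model of [1], each token that it emits is label 1 with probability $g_{h_i}(x_i)$, where

$$g_h(x)=\frac{xe^h}{xe^h+1-x}.$$

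In an interaction, a speaker $S$ emits $m$ independent tokens to a listener $L\ne S$. If $y$ is the fraction of these tokens equal to label 1, the listener updates by

$$x_L\leftarrow(1-\alpha)x_L+\alpha y. \tag{1}$$

All other beliefs stay fixed. We write $x(t)$ for the state after $t$ interactions and $\bar x(t)$ for its mean.

**Schedules.** A *schedule* is a deterministic sequence of ordered speaker–listener pairs. It replaces the uniformly random pairing of [1], and $T$ denotes its length.

**Explicit assumptions.**

- **A1. Partial adaptation.** The rate satisfies $0<\alpha<1$.
- **A2. Quantized communication.** The bandwidth satisfies $1\le m<\infty$.
- **A3. Blind scheduling.** The schedule does not depend on the tokens that are sampled.

**The crossover bias.** Give all agents the same bias $h>0$ and the initial belief $1/2$. Define

$$h_c(N,T)=\inf\{h>0:\ \mathbb E\,\bar x(T)\ge 3/4\text{ for some schedule of length }T\}.$$

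Unless stated otherwise, positive constants $c,C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $N,\alpha,m$. Exchanging the labels turns each statement about positive biases into one about negative biases.

## 3 Analysis and Scaling Laws

### 3.1 Repeated exchanges implement copying and biased contests

Call an agent *decided* if its belief is $0$ or $1$. Fix an integer $\ell\ge1$ and define three operations.

- $\mathrm{Copy}(j\to i)$: agent $i$ listens to agent $j$ a total of $\ell$ times.
- $\mathrm{Duel}$: for $\ell$ rounds, agent 2 listens to agent 1 and then agent 1 listens to agent 2.
- $\mathrm{Draw}$: perform $\mathrm{Copy}(N\to1)$, $\mathrm{Copy}(N\to2)$ and $\mathrm{Duel}$.

Up to errors exponentially small in $\ell$, these act on decided agents as follows. A copy transfers a label. A duel between different labels leaves both agents with one of them, and a small bias $h$ shifts the odds by order $h$. A draw turns the possibly uncertain belief of agent $N$ into a label held by agent 1.

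We combine these operations into *contests*. In $\mathrm{Contest}_d$, an entrant label held by agent 1 faces an opponent label held by agent $d+2$. Only agents $1,\dots,d+2$ take part, and agent $d+2$ never listens. The winner ends up in agent 1. Given positive integers $k,n_1,n_2,\dots$, set

$$\begin{aligned}
\mathrm{Contest}_1&=\big[\mathrm{Copy}(3\to2);\ \mathrm{Duel}\big]^k,\\
\mathrm{Contest}_{d+1}&=\mathrm{Copy}(1\to d+2);\ \big[\mathrm{Copy}(d+3\to1);\ \mathrm{Contest}_d;\ \mathrm{Copy}(1\to d+2)\big]^{n_d}.
\end{aligned}$$

Operations run from left to right, and exponents denote repetition. At the first level, the entrant must win $k$ duels in a row. At each higher level, it must survive $n_d$ attacks by its opponent.

For $1\le d\le N-3$, a *session* of depth $d$ consists of

$$\mathrm{Draw};\ \mathrm{Copy}(1\to d+2);\ \big[\mathrm{Draw};\ \mathrm{Contest}_d;\ \mathrm{Copy}(1\to d+2)\big]^{n_d},$$

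followed by a *broadcast*, which performs $\mathrm{Copy}(d+2\to i)$ for every $i\ne d+2$. Agent $N$ supplies challengers throughout the session and listens only during the broadcast.

### 3.2 Each agent beyond the third gains a factor of $\log T$

With suitable $n_d$, each level multiplies the log-odds advantage of the favored label by order $k$ and the running time by $e^{O(k)}$. We can therefore take $k$ of order $\log T$.

**Theorem 1 (Scheduling amplifies weak bias).** *Let $N\ge4$ and $T\ge3$. There is a schedule of length $T$ such that, for every common bias $h\ge0$ and initial beliefs $1/2$,*

$$\mathbb E\max_i\big(1-x_i(T)\big)\le C\exp\big(-c\min\{\Gamma,\ \log T\}\big),\qquad \Gamma=h(\log T)^{N-3}.$$

*The numbers of times that the $N(N-1)$ ordered pairs occur in this schedule differ by at most one.*

*Proof.* See Appendix A.3.

The schedule does not depend on the size or sign of $h$. It makes its decision in an initial session and equalizes the pair counts afterward. Its aggregate interaction counts are thus those of a well-mixed population, and the amplification comes entirely from their order.

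### 3.3 No schedule gains more

An arbitrary schedule could keep many agents uncertain at once and use their continuous beliefs as additional memory. The next result shows that this cannot improve the exponent.

**Theorem 2 (Limit on amplification).** *Let $N\ge2$ and $T\ge3$. For every schedule of length $T$, all biases with $\max_j|h_j|\le H$, and initial beliefs $1/2$,*

$$\Big|\mathbb E\,x_i(T)-\frac12\Big|\le CH(\log T)^{\max\{N-3,\,0\}}\qquad\text{for every }i.$$

*Proof.* See Appendix B.

By conditioning, the bound extends to random schedules that are independent of the token sampling. It therefore covers pairing on any weighted, directed or time-varying network chosen in advance. Together, Theorems 1 and 2 give

$$h_c(N,T)=\Theta\big((\log T)^{-(N-3)}\big)\quad(N\ge4,\ T\to\infty),\qquad \inf_{T\ge3}h_c(N,T)>0\quad(N\le3). \tag{2}$$

Equivalently, a fixed population of $N\ge4$ agents needs $\exp(\Theta(h^{-1/(N-3)}))$ interactions to act on a bias $h\to0$.

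### 3.4 Two agents can decide for the whole population

In a session, only agents 1, 2 and $N$ speak while substantially uncertain. The bias of agent $N$ affects the supply of challengers, but sufficiently long contests overcome any fixed distortion of that supply.

**Theorem 3 (One schedule for every bias).** *For each $N\ge4$ there are an infinite schedule and deterministic times $t_1<t_2<\cdots$, depending only on $N$, with the following property. Let $0<\alpha<1$, $1\le m<\infty$ and $x(0)\in(0,1)^N$. Let $h_1,h_2>0$, and let $h_3,\dots,h_N$ be arbitrary real numbers. Then, almost surely,*

$$\lim_{j\to\infty}x_i(t_j)=1\ \text{ for every }i,\qquad \lim_{t\to\infty}x_i(t)=1\ \text{ for every }i\ge4.$$

*Proof.* See Appendix A.4.

For a common bias and an undecided start, the probability that label 1 prevails is thus a step function of $h$, although the population is finite. By Theorem 2, no schedule for three agents has this property.

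Between the times $t_j$, the first three agents may keep trying out the other label. Some such exception is necessary.

**Proposition 4 (Full convergence always leaves room for error).** *For any infinite schedule, any biases and any $x(0)\in(0,1)^N$, if all beliefs converge to $1$ with positive probability, then all beliefs converge to $0$ with positive probability.*

*Proof.* See Appendix A.4.

## 4 Discussion and Conclusion

Population size, bandwidth and adaptation rate do not by themselves determine whether QSG consensus is a lottery. With four or more agents, the order of turns can make any nonzero common bias decisive. Equation (2) gives the cost in interactions. For four agents it is exponential in $1/|h|$, and for $N$ agents it is exponential in $|h|^{-1/(N-3)}$.

This affects what can be inferred from agreement. A unanimous and reproducible outcome may reflect a faint preference of two agents, even if all the others lean the opposite way. The scheduler needs no access to the messages. Theorem 1 also shows that equal participation counts do not rule out large amplification.

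These are theorems about QSG, and we have not tested the schedules on language models. The construction relies on idle agents retaining their beliefs and on nearly decided agents rarely emitting the other label. Our constants also depend on $N$, so the results do not describe populations that grow with $T$. It remains to determine how $h_c$ behaves in that regime, and how much amplification survives when agents forget or make errors at a fixed rate.

## Appendix A. Moment Inequalities and Amplifying Schedules

### A.1 Monotonicity and backward walkers

Suppose $|h_i|\le H$ for all $i$, and put $\epsilon=e^H-1$. The function $g_h(x)$ is increasing in both arguments and is $e^{|h|}$-Lipschitz in $x$. It satisfies $g_{-h}(1-x)=1-g_h(x)$ and $e^{-|h|}x\le g_h(x)\le e^{|h|}x$. Also, for $|h|\le H$,

$$g_h(x)-x=\frac{(e^h-1)x(1-x)}{1+(e^h-1)x},\qquad |g_h(x)-x|\le\epsilon\,x(1-x). \tag{3}$$

Generating tokens from common uniform random variables couples two processes with the same schedule. Under this coupling, raising any biases can only raise the beliefs.

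In this subsection and in Appendix B, we **number the steps in reverse**. Step $t$ is the $t$-th interaction from the end and uses the pair $(S_t,L_t)$. Time $t$ refers to the state with $t$ interactions still to come.

A *walker* $X$ moves among the agents, which we also call sites. If $X_{t-1}=L_t$, it jumps to $S_t$ at step $t$ with probability $\alpha$. Otherwise it stays put. Let $J_t$ indicate a jump at step $t$. A subscript $s,i$ on $\mathbb P$ or $\mathbb E$ means that $X_s=i$.

A *pair* consists of two independent walkers. Whenever both jump at the same step, an independent coin marks the pair as *merged* with probability $1/m$. The mark is permanent and does not affect the motion.

Put $\phi(a,b)=\frac12[a(1-b)+b(1-a)]$. Let $D_t(i,j)$ be the expectation of $\phi(x_i,x_j)$ at time $t$, and let $v_t=D_t(S_t,S_t)$.

**Lemma 5.** *If all initial beliefs are $1/2$, the final belief of agent $i$ satisfies*

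$$\big|\mathbb E x_i-\tfrac12\big|\le\epsilon\,\mathbb E_{0,i}\sum_{t=1}^TJ_tv_t. \tag{4}$$

*For any initial beliefs, any pair $(X,X')$ started from $(i,j)$ at time $s$, and any stopping time $\zeta\in[s,T]$ of the pair,*

$$D_s(i,j)\le\mathbb E\big[D_\zeta(X_\zeta,X'_\zeta);\,\mathcal U_\zeta\big]+\frac\epsilon2\,\mathbb E\sum_{s<t\le\zeta}\mathbf 1_{\mathcal U_{t-1}}(J_t+J'_t)\,v_t, \tag{5}$$

*where $\mathcal U_t$ is the event that the pair has not merged by time $t$.*

*Proof.* Consider one interaction, condition on the state before it, and write $\tilde x=g_{h_S}(x_S)$. The listener's new belief $x_L'$ has mean $(1-\alpha)x_L+\alpha\tilde x$. By (3), replacing $\tilde x$ by $x_S$ changes this by at most $\epsilon\alpha\,\phi(x_S,x_S)$. Iterating gives (4).

The function $\phi$ is affine in each argument, and $\mathbb E\phi(y,y)=(1-1/m)\phi(\tilde x,\tilde x)$. Hence, for $j\ne L$,

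$$\begin{aligned}
\mathbb E\phi(x'_L,x_j)&=(1-\alpha)\phi(x_L,x_j)+\alpha\phi(\tilde x,x_j),\\
\mathbb E\phi(x'_L,x'_L)&=(1-\alpha)^2\phi(x_L,x_L)+2\alpha(1-\alpha)\phi(x_L,\tilde x)+\alpha^2(1-1/m)\phi(\tilde x,\tilde x).
\end{aligned}$$

The partial derivatives of $\phi$ are bounded by $1/2$ in absolute value. Replacing $\tilde x$ by $x_S$ therefore changes these expressions by at most $\frac12\epsilon\alpha\,\phi(x_S,x_S)$ and $\epsilon\alpha\,\phi(x_S,x_S)$, respectively. Thus

$$D_{t-1}(i,j)\le(\mathcal P_tD_t)(i,j)+\frac{\epsilon\alpha}2\big(\mathbf 1_{i=L_t}+\mathbf 1_{j=L_t}\big)v_t, \tag{6}$$

where $\mathcal P_t$ is the transition kernel of a pair killed on merging. Iteration with optional stopping gives (5). ∎

### A.2 Analysis of one session

We return to forward time. Set $\kappa=\alpha^4/m$, and define $h_0$ by $e^{h_0}-1=\kappa/6$. In this subsection, $h_1=h_2=h\in[0,h_0]$.

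We compare QSG with a *rounded process*, which follows the same schedule with two corrections:

- After each duel, both participants' beliefs are replaced by one common Bernoulli$(x_1)$ variable.
- After each copy whose speaker is not agent $N$, the listener's belief is replaced by the speaker's.

In a session of the rounded process, every copy of the latter kind has a decided speaker. This is because each such speaker has previously been set by a duel or a corrected copy.

**Lemma 6.** *Given the state at the start of an operation, its correction has expected supremum norm at most $\delta=2e^{-\kappa\ell/2}$.*

*Let $p^+$ be the probability that a rounded duel from $(x_1,x_2)=(1,0)$ ends at $1$. Let $p^-$ be the probability that one from $(0,1)$ ends at $0$. Their common value $p$ at $h=0$ satisfies*

$$\tfrac12\le p\le1-\alpha(1-\alpha),\qquad p^-\le p,\qquad p^+\ge pe^{c_0h},$$

*where $c_0>0$ depends only on $\alpha$.*

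*Proof.* A copy correction is at most $(1-\alpha)^\ell\le\delta$.

For a duel, apply (6) to agents 1 and 2 alone, with $\epsilon\le\kappa/6$. In one reversed round, a pair merges with probability at least $\kappa$: any walkers at site 1 jump to site 2, and then both jump back and merge. So each round multiplies $\max_{i,j}D(i,j)$ by at most $1-\kappa+3\epsilon\le1-\kappa/2$. Initially this maximum is at most $1/2$. If $B$ is Bernoulli$(x_1)$, then $\mathbb E[\,|B-x_j|\mid x]=2\phi(x_1,x_j)$. Summing over $j=1,2$ proves the bound on the correction.

At $h=0$, each round multiplies the vector of mean beliefs by

$$Q=\begin{pmatrix}1-\alpha(1-\alpha)&\alpha(1-\alpha)\\ \alpha&1-\alpha\end{pmatrix},\qquad (Q^j)_{11}=\frac{1+(1-\alpha)^{2j+1}}{2-\alpha}.$$

Thus $p=(Q^\ell)_{11}$ lies in the stated range. For $h\ge0$, each interaction adds the nonnegative term $\alpha\,\mathbb E[g_h(x_S)-x_S]$ to the listener's mean. This gives $p^-\le p$.

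From $(1,0)$, the second interaction has $x_S=\alpha$. Its additional term enters the final mean of agent 1 with weight $(Q^{\ell-1})_{11}\ge1/2$. By (3),

$$p^+\ge p+\tfrac12\alpha^2(1-\alpha)(1-e^{-h}).$$

Since $h\le h_0<1$, the last claim follows. ∎

Let $q_d^+$ be the probability that an entrant with label 1 beats an opponent with label 2 in a rounded $\mathrm{Contest}_d$. Let $q_d^-$ be the corresponding probability with the labels exchanged, and let $q_d$ be their common value at $h=0$. If entrant and opponent agree, their label is retained. The definition of the contests gives

$$q_1^\pm=(p^\pm)^k,\qquad q_{d+1}^\pm=(1-q_d^\mp)^{n_d}. \tag{7}$$

In particular, $q_d^-\le q_d\le q_d^+$ by induction.

**Lemma 7.** *Run a session of depth $d$ from a state with $x_N>0$, followed by arbitrary interactions, for $T$ steps in total. Put $\omega=\alpha g_{h_N}(x_N)$, evaluated at the start. Let $\mathcal S$ be the event that all tokens are label 1 from the start of the last $\mathrm{Copy}(1\to d+2)$ before the broadcast through step $T$. Then*

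$$\mathbb P(\mathcal S^c)\le e^{-\omega n_dq_d^+}+\frac{q_d^-}{\omega q_d^+}+me^HT^2\delta. \tag{8}$$

*On $\mathcal S$, every final belief is at least $1-(1-\alpha)^\ell$.*

*Proof.* First consider the rounded process. After the two copies in a draw, agents 1 and 2 have conditional mean beliefs at least $\omega$, whatever happened earlier. Since $h\ge0$, the duel cannot decrease the smaller mean. Every draw therefore gives label 1 with conditional probability at least $\omega$.

Let $z$ be the probability that agent $d+2$ holds label 2 before one repetition of the session's main loop. After the repetition, this probability is at most $(1-\omega q_d^+)z+q_d^-$. After $n_d$ repetitions it is at most the sum of the first two terms of (8). If agent $d+2$ then holds label 1, the rounded process satisfies $\mathcal S$, because the broadcast leaves it in an absorbing state.

Now couple the true and rounded processes through common uniforms. While all tokens agree, the update (1) does not increase the supremum distance between them. That distance is therefore at most the sum of the corrections made so far, whose expectation is at most $T\delta$. The first token disagreement occurs at any given step with probability at most $me^HT\delta$. Summing over steps gives (8).

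On $\mathcal S$, each agent's last $\ell$ received messages contain only label 1, which proves the final claim. ∎

### A.3 Proof of Theorem 1

We may assume that $T$ is large, by increasing $C$. By monotonicity we may also assume $h\le h_0$, since $h_0(\log T)^{N-3}\ge h_0\log T$.

Take $k\ge2$ large enough that $(1-\alpha(1-\alpha))^k\le1/2$, and choose recursively

$$n_d=\lceil k/q_d\rceil.$$

These numbers do not depend on $h$. We have $2^{-k}\le q_1\le1/2$. Using $e^{-2q}\le1-q\le e^{-q}$ for $0\le q\le1/2$, induction in (7) gives $e^{-4k}\le q_d\le1/2$. Hence $n_d\le e^{5k}$, and a session of depth $N-3$ has at most $e^{C_1k}$ copies and duels for some $C_1=C_1(N)$.

Put $\eta_d=\log(q_d^+/q_d^-)$. Lemma 6 gives $\eta_1\ge c_0kh$. By (7) and $q_d\le q_d^+$,

$$\eta_{d+1}=n_d\log\frac{1-q_d^-}{1-q_d^+}\ge n_d(q_d^+-q_d^-)\ge k(1-e^{-\eta_d})\ge\frac k2\min\{1,\eta_d\}.$$

Consequently,

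$$\eta_d\ge\min\{k/2,\ c_0h(k/2)^d\}.$$

Choose $k=\lfloor(\log T)/(3C_1)\rfloor$ and $\ell=\lceil(6/\kappa)\log T\rceil$. For large $T$, the session of depth $N-3$ takes at most $2\ell T^{1/3}\le\sqrt T$ steps. We can therefore complete it to a schedule of length $T$ whose pair counts differ by at most one.

In Lemma 7 we have $\omega\ge\alpha/2$, $n_dq_d^+\ge k$ and $\delta\le2T^{-3}$. Thus

$$\mathbb E\max_i(1-x_i(T))\le e^{-\alpha k/2}+\frac2\alpha\exp\Big(-\min\big\{k/2,\ c_0h(k/2)^{N-3}\big\}\Big)+O(1/T).$$

Since $k=\Theta(\log T)$, this proves the theorem. ∎

### A.4 Proofs of Theorem 3 and Proposition 4

*Proof of Theorem 3.* Concatenate sessions of depth 1. Let $t_0=0$, and let $t_j$ be the end of session $j$. In session $j$ use

$$k=k_j=(t_{j-1}+j)^2,\qquad n_1=\ell=4^k.$$

The schedule depends only on $N$.

By monotonicity, we may lower $h_1$ and $h_2$ to a common value $h\in(0,h_0]$. In this proof, constants may also depend on the biases and on $x(0)$. At the start of session $j$ we always have $x_N\ge x_N(0)(1-\alpha)^{t_{j-1}}$, so $\omega\ge e^{-C\sqrt k}$. Lemma 6 gives $q_1^+\ge2^{-k}$ and $q_1^-/q_1^+\le e^{-c_0hk}$. The session has $O(k16^k)$ steps.

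Conditionally on the past, Lemma 7 bounds the probability that $\mathcal S$ fails in this session by

$$\exp\big(-2^ke^{-C\sqrt k}\big)+e^{-c_0hk+C\sqrt k}+Ck^2\,256^k\,e^{-\kappa4^k/2}.$$

Since $k_j\ge j^2$, these bounds are summable. By the Borel–Cantelli lemma, $\mathcal S$ almost surely holds in all but finitely many sessions. Hence $x_i(t_j)\to1$ for every $i$.

Agents $i\ge4$ listen only during broadcasts. They eventually hear only label 1, and they listen infinitely often, so their beliefs converge to $1$. ∎

*Proof of Proposition 4.* Beliefs remain in $(0,1)$ at all finite times. Let $n_i(t)$ count how often agent $i$ has listened in the first $t$ steps. Convergence of all beliefs to $1$ requires $n_i(t)\to\infty$ for every $i$. It also requires that only finitely many tokens be label 2, since each such token leaves its listener's belief at most $1-\alpha/m$.

There are countably many finite histories. One of them must therefore be followed, with positive probability, by label-1 tokens forever. Along this continuation, $1-x_i(t)$ is a positive constant multiple of $(1-\alpha)^{n_i(t)}$. Since $1-g_{h_i}(x)\ge e^{-H}(1-x)$, positivity of its probability implies

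$$\sum_t(1-\alpha)^{n_{i_t}(t-1)}<\infty,$$

where $i_t$ is the speaker in interaction $t$.

Along the history in which every token is label 2, we have $x_i(t)=x_i(0)(1-\alpha)^{n_i(t)}\to0$. The same summability and the bound $g_{h_i}(x)\le e^Hx$ show that this history has positive probability. ∎

## Appendix B. The Limit on Amplification

We use the reversed time of Appendix A.1. Assume $N\ge3$, since the case $N=2$ follows by adding an idle agent.

The proof bounds the number of lineages that split from a walker and fail to merge with it. This number is bounded in conditional mean when only two sites are available. Each further site costs one logarithmic factor. Finally, a decomposition of time confines the walker to $N-1$ sites at once, which gives the exponent $N-3$.

### B.1 Corridors and branches

A *corridor of width $r$* on $[a,b]\subseteq[0,T]$ is a sequence of sets $(A_t)_{a\le t\le b}$ of the following form. Fix $N-r$ possible walker trajectories, no two of which ever share a site, and let $A_t$ be the set of sites that they leave free at time $t$. By convention, every walker is outside the corridor at time $b+1$.

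If a walker jumps at step $t$ and is inside the corridor both before and after, then no fixed trajectory was at $L_t$. Hence

$$A_{t-1}=A_t\supseteq\{L_t,S_t\}. \tag{9}$$

Start $X$ at a site $i\in A_s$ at time $s$. Let $\tau$ be its first exit time, and put

$$\pi_{s,t}(i,j)=\mathbb P_{s,i}(X_t=j,\ \tau>t).$$

Whenever $X$ jumps at a step $u<\tau$, start a *branch* $X^u$ from $S_u$ at time $u$. The branch is an independent walker that forms a pair with $X$ from then on, with its own merging coins. Let $\zeta_u$ be the first time at which $X$ or $X^u$ is outside the corridor.

- The branch is *alive* at time $t$ if $u\le t<\zeta_u$ and its pair has not merged by time $t$.
- The branch *escapes* if it is alive at time $\zeta_u-1$.

Let $Z_t$ be the number of branches alive at time $t$, and let $W$ be the number that escape.

**Proposition 8.** *For $2\le r\le N$ there is a constant $C_r$ with the following property. For every $\Lambda\ge\log T$, every corridor of width $r$, every start $(s,i)$ in it, and all $t\in[s,b]$ and $j$,*

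$$\mathbb E_{s,i}[Z_t;\,X_t=j]\le C_r\Lambda^{r-2}\,\pi_{s,t}(i,j)+e^{-\Lambda}. \tag{10}$$

We prove this by induction on $r$ in Sections B.2–B.5.

### B.2 Width two

Fix $u\in(s,t]$. Let $\mathcal A_u$ be the event that a branch is born at step $u$, that it is alive at time $t$, and that $X_t=j$.

A *departure* is a step in $(u,t]$ just before which $X$ and $X^u$ share a site, and at which at least one of them jumps. Let $K$ count the departures, and let $K^+$ count those at which $X$ jumps. We use three observations.

*First, few departures imply a recent birth.* On $\mathcal A_u$, if $X$ jumps while the walkers are apart, then (9) and $r=2$ show that it lands on $X^u$. Each such reunion is preceded by its own departure. Hence $X$ jumps at most $2K$ times in $(u,t]$. If $K=k$, then $u$ is among the last $2k+1$ jump times of $X$ up to time $t$.

*Second, we may assume that $X$ jumps at about half of the departures.* Every departure, except possibly the last, is either a joint jump or the start of a separation that ends by time $t$. Exchange the two trajectories during all such completed separations. This is a probability-preserving involution, and it preserves $\mathcal A_u$ and $K$. The values of $K^+$ before and after the exchange sum to at least $K-1$. Therefore

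$$\mathbb P(\mathcal A_u,\ K=k)\le2\,\mathbb P\big(\mathcal A_u,\ K=k,\ K^+\ge(k-1)/2\big).$$

*Third, each of these jumps risks a merger.* Condition on the whole trajectory of $X$. Whenever $X$ jumps from the site occupied by the branch, the pair merges with probability $\alpha/m$. The conditional probability of remaining unmerged while $K^+\ge n$ is thus at most $(1-\alpha/m)^n$.

Combining the three observations and summing over $u$ gives

$$\mathbb E_{s,i}[Z_t;\,X_t=j]\le\pi_{s,t}(i,j)\sum_{k\ge0}2(2k+1)(1-\alpha/m)^{(k-1)/2}.$$

The series converges, which proves (10) for $r=2$.

### B.3 From conditional means to exponential moments

**Lemma 9.** *Suppose that Proposition 8 holds at width $r$, and let $\Lambda\ge\log T$. There is a number $\beta$ with $\max\{1,C_r\Lambda^{r-2}\}\le\beta\le C\Lambda^{r-2}$ such that the following holds for every corridor of width $r$ and every start in it. We have $\mathbb EW\le\beta$, and there is an event $\mathcal G$, determined by $X$ up to its exit, such that*

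$$\mathbb P(\mathcal G^c)\le e^{-\Lambda},\qquad \mathbb E\Big[\Big(1+\frac1{4\beta}\Big)^W;\,\mathcal G\Big]\le2.$$

*Proof.* Put $\Lambda'=(N+4)\Lambda$, $\eta=e^{-\Lambda'}$ and $\beta=2(C_r\Lambda'^{\,r-2}+1)$. Then $N(T+1)^2\eta\le e^{-\Lambda}$. We apply (10) with $\Lambda'$.

After a branch is born, it is exchangeable with $X$. Its probability of escaping is therefore at most twice the probability that it escapes with $\zeta_u=\tau$. In the latter case it is alive at time $\tau-1$. Hence

$$\mathbb EW\le2\,\mathbb EZ_{\tau-1}=2\sum_{t,j}\mathbb E[Z_t;\,X_t=j]\;\mathbb P_{t,j}(\tau=t+1)\le\beta.$$

Call times $s'\le t<\tau$ *typical* if $\pi_{s',t}(X_{s'},X_t)>\eta$. Let $\mathcal G$ be the event that all such pairs of times are typical. A union bound gives $\mathbb P(\mathcal G^c)\le N(T+1)^2\eta$. Moreover, (10) gives

$$\mathbb E_{s',i}[Z_t;\,X_t=j]\le\beta\,\pi_{s',t}(i,j)\qquad\text{whenever }\pi_{s',t}(i,j)>\eta. \tag{11}$$

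A *run of length $n$ from time $s'$* is a sequence of branches born at steps $s'<u_1<\cdots<u_n$ such that:

- for each $l<n$, branch $u_l$ is alive at time $u_{l+1}-1$, and the times $s',u_{l+1}-1$ are typical;
- branch $u_n$ escapes.

From any starting site at time $s'$, the expected number of such runs is at most $\beta^n$. To see this, fix $u_2,\dots,u_n$ and sum over $u_1$. Given that $X$ is still in the corridor, the conditions on the later branches depend on the past at time $u_2-1$ only through $X_{u_2-1}$. By (11), the sum over $u_1$ contributes at most a factor $\beta$. Repeat this for $u_2,\dots,u_{n-1}$, and finally use $\mathbb EW\le\beta$.

Now take any $k\ge1$ escaping branches $u_1<\cdots<u_k$. Cut this list after $u_l$ whenever $\zeta_{u_l}<u_{l+1}$. On $\mathcal G$, the first piece is a run from time $s$. Each later piece is a run from the time $\zeta_u$, where $u$ is the last branch of the preceding piece. There are $2^{k-1}$ possible lists of piece lengths. For each list, apply the Markov property at these times, summing over the last piece first. This gives

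$$\mathbb E\Big[\binom Wk;\,\mathcal G\Big]\le2^{k-1}\beta^k.$$

Expanding $(1+1/(4\beta))^W$ by the binomial theorem finishes the proof. ∎

### B.4 Blocks and stretches

Fix a corridor $A$ of width $r\ge3$. A pair is *exposed* at step $u$ if both walkers are at $L_u$ at time $u-1$. An exposed pair merges at that step with probability $\alpha^2/m$.

Call a time interval $[a,b]$ *separable* if the following event has probability at least $1/2$ for some choice of starting sites at time $a$: both walkers of a pair stay in $A$ throughout $[a,b]$, and the pair is not exposed at any step in $(a,b]$. An interval consisting of one time is always separable.

We divide any interval $[s,t]$ into *blocks* $[a_l,b_l]$, working down from $b_0=t$. Let $a_l\ge s$ be minimal such that $[a_l,b_l]$ is separable. If $a_l>s$, put $b_{l+1}=a_l-1$ and continue. By minimality, $[b_{l+1},b_l]$ is not separable. Hence, from any sites in $A$ at time $b_{l+1}$,

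$$\mathbb P(\text{by time }b_l\text{ the pair has merged or a walker has left }A)\ge\lambda:=\frac{\alpha^2}{2m}. \tag{12}$$

For each block $[a,b]$, sample a pair $(Y,Y')$ that witnesses its separability, conditioned on the event in the definition. Sample these pairs independently of each other, of $X$, and of its branches. Given $(Y,Y')$, the sets $A_u\setminus\{Y_u\}$ and $A_u\setminus\{Y'_u\}$ form two corridors of width $r-1$ on the block. If $Y$ and $Y'$ meet, their site never listens again within the block, because they are never exposed. Any walker that joins them there makes no further jumps in the block.

Starting from any time in the block, divide the motion of $X$ into *stretches* as follows. Stop if the block has ended, if $X$ is outside $A$, or if $X$ is at the same site as both $Y$ and $Y'$. Otherwise, select one of $Y,Y'$ that is not at the site of $X$, preferring $Y$. Run $X$ until it exits the corridor obtained by removing that trajectory, and repeat.

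Every jump of $X$ in the block before it leaves $A$ occurs within a stretch, possibly at the exit step of that stretch.

**Lemma 10.** *From any start in a block, the number $G$ of stretches satisfies $\mathbb EG\le5$ and $\mathbb E(3/2)^G\le9$.*

*Proof.* First let $X,Y,Y'$ be independent, unconditioned walkers. Let $\rho$ be the first meeting time of $Y$ and $Y'$. Let $\theta_1$ be the first time at which $X$ meets the initially selected trajectory. Let $\theta_2,\theta_3,\dots$ be its subsequent meeting times with the two trajectories alternately. Times beyond $b$ are set to infinity.

Suppose $\theta_k<\rho$, and say that $X$ is with $Y$ at time $\theta_k$. These two walkers are exchangeable from then on. Thus $X$ meets $Y'$ strictly before $Y$ does with conditional probability at most $1/2$. It follows that $\mathbb P(\theta_k<\rho)\le2^{-(k-1)}$ for $k\ge1$.

On the conditioning event, $Y$ and $Y'$ stay together once they meet, so $G\ge k+1$ implies $\theta_k<\rho$. Conditioning costs at most a factor of two. Hence $\mathbb P(G\ge k+1)\le4\cdot2^{-k}$, and both bounds follow by summation. ∎

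### B.5 The induction step

Assume Proposition 8 at width $r-1$. Fix a corridor of width $r$, a start $(s,i)$, a time $t$ and $\Lambda\ge\log T$. Divide $[s,t]$ into blocks. Choose $M$, then $n$, then $\Lambda_1\ge\Lambda$, all of size $O(\Lambda)$ and with $M,n$ positive integers, so that each of

$$T(1-\lambda)^M,\qquad 9^M(2/3)^n,\qquad ne^{-\Lambda_1}$$

is at most $e^{-2\Lambda}/4$.

Consider the last $M$ blocks, or all blocks if there are fewer. By (12), the probability that some branch born at or before time $b_M$ is alive at time $t$ is at most $T(1-\lambda)^M$. By Lemma 10, these blocks contain more than $n$ stretches with probability at most $9^M(2/3)^n$.

Let $W_k$ count the branches born in the $k$-th of these stretches that escape from its corridor. Put $W_k=0$ if that stretch does not occur. Condition on all the pairs $(Y,Y')$, and apply Lemma 9 with $\Lambda_1$ to the stretches in succession. We obtain $\beta=O(\Lambda^{r-3})$ and events $\mathcal G_k$ such that

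$$\mathbb P\Big(\bigcup_{k\le n}\mathcal G_k^c\Big)\le ne^{-\Lambda_1},\qquad \mathbb E\Big[\Big(1+\frac1{4\beta}\Big)^{W_1+\cdots+W_n};\ \bigcap_{k\le n}\mathcal G_k\Big]\le2^n.$$

Since $\log(1+1/(4\beta))\ge1/(8\beta)$, the probability that all $\mathcal G_k$ hold and $W_1+\cdots+W_n>16\beta n$ is at most $2^ne^{-2n}\le e^{-2\Lambda}/4$.

Each remaining branch that is alive at time $t$ was born at a step between blocks, at the exit step of a stretch, or earlier within a stretch. In the last case it escapes from that stretch's corridor, because it has not merged. Therefore, with probability at least $1-e^{-2\Lambda}$,

$$Z_t\le M+n+16\beta n=O(\Lambda^{r-2}).$$

Finally, $Z_t\le T\le e^\Lambda$ always, and $Z_t=0$ unless $\tau>t$. This proves (10) at width $r$, and hence Proposition 8. ∎

### B.6 Proof of Theorem 2

Take the corridor consisting of all $N$ sites, and divide $[0,T]$ into blocks. Their stretches use corridors of width $N-1$. Let $\beta=O((\log T)^{N-3})$ be given by Lemma 9 at this width with $\Lambda=\log T$. We will show that the final beliefs satisfy

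$$\big|\mathbb Ex_i-\tfrac12\big|\le62\,\epsilon\beta/\lambda. \tag{13}$$

This is trivial unless $124\,\epsilon\beta\le\lambda$, which we now assume.

Fix a block $[a,b]=[a_l,b_l]$, and put

$$\Delta=\max_{a\le t\le b}\ \max_{i,j}D_t(i,j),\qquad \Delta_l=\max_{i,j}D_{b_l}(i,j).$$

**One stretch.** For a corridor of width $N-1$ on this block and a start $(s,i)$ in it, let

$$R=\mathbb E_{s,i}\sum_{s<u\le\tau\wedge b}J_uv_u.$$

The exit step contributes at most $\Delta$. For an earlier step $u$, apply (5) to the pair formed by $X$ and the branch born at $u$, stopping at $\zeta_u\wedge b$. Conditionally on this birth, exchangeability gives

$$v_u\le\Delta\,\mathbb P(\text{the branch escapes})+\epsilon\,\mathbb E\sum_{u<t\le b}\mathbf 1\{\text{the branch is alive at }t-1\}\,J_tv_t.$$

Multiply by the probability of the birth and sum over $u$. Using Lemma 9 and then (10), we get

$$\begin{aligned}
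R&\le\Delta+\Delta\,\mathbb EW+\epsilon\sum_{s<t\le b}\alpha v_t\,\mathbb E[Z_{t-1};\,X_{t-1}=L_t]\\
&\le\Delta+\beta\Delta+\epsilon\beta R+\epsilon\Delta\,Te^{-\Lambda}.
\end{aligned}$$

Since $Te^{-\Lambda}=1$, $\beta\ge1$ and $\epsilon\beta\le1/2$, it follows that $R\le6\beta\Delta$.

**One block.** Sum this estimate over stretches, using $\mathbb EG\le5$. From any site at any time $s\in[a,b]$,

$$\mathbb E\sum_{s<t\le b}J_tv_t\le30\beta\Delta.$$

Applying (5) from time $s$ to time $b$ now gives $\Delta\le\Delta_l+30\epsilon\beta\Delta$. Hence $\Delta\le2\Delta_l$. The step from $b_{l+1}$ to $a_l$, if there is one, contributes at most a further $\Delta$. From any starting site, the block and this step therefore contribute at most

$$(30\beta+1)\Delta\le62\beta\Delta_l \tag{14}$$

to $\mathbb E\sum_tJ_tv_t$.

**All blocks.** No walker can leave the full corridor, so (12) is a lower bound on the probability of merging. Combining (5), (12) and (14) gives

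$$\Delta_{l+1}\le(1-\lambda)\Delta_l+62\,\epsilon\beta\Delta_l\le(1-\lambda/2)\Delta_l.$$

The initial beliefs are $1/2$, so $\Delta_0=1/4$ and $\sum_l\Delta_l\le1/(2\lambda)$. Summing (14) over blocks and applying (4) proves (13).

For $H\le1$ we have $\epsilon\le2H$, so (13) gives Theorem 2. For $H>1$ the theorem is trivial once $C\ge1/2$. ∎
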